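# Mining the Peaks: Tight Bounds and Faster Algorithms for High-Skew Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset carries no group labels, small and poorly served groups can be sought in the tails of its most skewed projections. The known exact method for finding these projections, due to Dehghankar and Asudeh, enumerates the middle level of a hyperplane arrangement. For $n$ samples in a fixed dimension $d$ it takes $O(n^d)$ time, and the level itself can have $n^{d-1}e^{\Omega(\sqrt{\log n})}$ vertices.

We show that the level is not needed. We characterize the positive local maxima of the skew exactly and prove that their worst-case number is $\Theta(n^{d-1})$. We find the most skewed direction in $O(n^{d-1}\log^3 n)$ time, and show that a smaller exponent would improve affine degeneracy testing. We then prove that only $\Theta(n^{(d-1)/3})$ local maxima can rise above their surroundings by a fixed small $\varepsilon$. A deterministic algorithm approximates all of them to within $\varepsilon$ in $O(n+n^{(d-1)/3}\log n)$ time on every dataset, which is optimal up to the logarithm.

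## 1 Introduction

A model can fail on a small group that nobody thought to record. Dehghankar and Asudeh [1] call the search for such groups *Minoria mining*. They project the data on directions of high Pearson median skewness and test the model on the tail of each projection. The expensive step is finding the directions.

> **Example 1.** An auditor examines four numerical features of a table with $n$ rows. She wants the directions whose skew clearly stands out, and accepts a small fixed error in the skew. A uniform grid of directions gives her no guarantee on this error. An exact sweep may visit more than $n^3$ directions. We show that $O(n)$ directions, found in $O(n\log n)$ time, always suffice.

A *median region* is a range of directions with the same median sample. The main theorem of [1] says that the skew on such a region is largest either on its boundary or in one explicit direction. The resulting Ray-sweeping algorithm visits all vertices of the median regions, that is, of the middle level of an arrangement. It takes about $n^{4/3}$ time for $d=2$ and $O(n^d)$ time in general.

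Bounds on the size of a level have since improved [2, 3, 4]. No such improvement can bring a sweep below Tóth's lower bound of $n^{d-1}e^{\Omega(\sqrt{\log n})}$ vertices [5].

### 1.1 Technical Contributions

We work directly with the *peaks*, the local maxima of positive skew. A peak is *$\varepsilon$-prominent* if the skew must drop by $\varepsilon$ on the way to any other direction that is at least as good. The table compares the best known level sizes with our running times. Here $\ell$ and $\varepsilon$ are fixed, $\delta>0$ is arbitrary, and $c>0$ is an unspecified constant.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Size of the level [2, 3, 4] | $n^{1+\delta}$ | $n^{5/2-c}$ | $n^{d-1/d}$ |
| Top $\ell$ peaks, exactly | no gain | $n^{9/4+\delta}$ | $n^{d-1+\frac1{d+1}+\delta}$ |
| Highest peak, exactly | $n\log^3n$ | $n^2\log^3n$ | $n^{d-1}\log^3n$ |
| All prominent peaks, within $\varepsilon$ | $n$ | $n$ | $n^{(d-1)/3}\log n$ |

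**Summary of contributions.** Theorem 1 replaces the boundary-or-formula alternative of [1] by a necessary and sufficient condition, with a formula for every peak. Theorem 3 bounds the number of peaks. Theorem 5 gives the exact algorithms, and Theorem 6 gives a barrier at the exponent $d-1$. Theorem 7 divides that exponent by three at the price of an additive error. Theorem 9 shows that our bounds on the numbers of peaks and of prominent peaks are both tight in $n$.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\mathbf 1$ for the all-ones vector. The dimension $d\ge2$ is fixed, and hidden constants depend only on $d$ and $\delta$. We use the real RAM with square roots.

**Data Model.** A dataset consists of samples $t_1,\dots,t_n\in\mathbb R^d$ with mean $\mu$. Let $Q$ have columns $q_i=t_i-\mu$, and let $\Sigma=QQ^\top/n$. As in [1], $\Sigma$ is invertible and the median is a sample value. Put $k=\lceil n/2\rceil$, and let $\nu(f)$ be the $k$-th smallest of the numbers $t_i^\top f$. For $f\neq0$,

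$$\operatorname{skew}(f)=\frac{3\,(\mu^\top f-\nu(f))}{\sqrt{f^\top\Sigma f}}.$$

This depends only on the direction of $f$.

### 2.1 Problem Definition

> **Definition 1 (Peak).** A peak is a direction $f$ that is a local maximum of the skew and has $\operatorname{skew}(f)>0$. It is $\varepsilon$-prominent if every path of directions from $f$ to a different direction of skew at least $\operatorname{skew}(f)$ contains a direction of skew at most $\operatorname{skew}(f)-\varepsilon$.

Minoria mining asks for the $\ell$ highest local maxima whose tails pass a loss test. Given the losses of the samples, one test takes $O(n)$ time, and the analysis in [1] assumes that a constant number of directions are tested. The geometric task is therefore the following.

> **Problem 1.** Given a dataset and $\ell$, find its $\ell$ highest peaks.

## 3 Geometric Interpretation

We first remove the denominator of the skew. The peaks then become solutions of convex programs, which we count by random sampling.

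### 3.1 The Whitened Dual Space

Write $\Sigma=LL^\top$ and put $z_i=-L^{-1}q_i$. This takes $O(n)$ time. Let $F(x)$ be the $k$-th largest of the numbers $z_i^\top x$. The map $f\mapsto u=L^\top f/|L^\top f|$ is a homeomorphism of the unit sphere, and

$$\operatorname{skew}(f)=3F(u),\qquad \sum_i z_iz_i^\top=nI.\tag{1}$$

We identify $f$ with $u$. The second identity in (1) is used only in §5. Until then the $z_i$ may be arbitrary vectors, and a peak is a positive local maximum of $F$ on the sphere.

The dual hyperplane of $z_i$ is $\{x:z_i^\top x=1\}$. For a point $x$ define its satisfied set, tight set and depth by

$$S(x)=\{i:z_i^\top x\ge1\},\qquad T(x)=\{i:z_i^\top x=1\},\qquad \operatorname{dep}(x)=|S(x)|.$$

For $R\subseteq[n]$ let $P_R=\{x:R\subseteq S(x)\}$. If this polyhedron is nonempty, let $x(R)$ be its unique point of least norm. We call the points $x(R)$ *critical*.

If the matrix $Z_B$ with columns $z_i$, $i\in B$, has independent columns, the *foot* of $B$ is

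$$x_B=Z_B(Z_B^\top Z_B)^{-1}\mathbf 1,\qquad x_\emptyset=0.$$

It is the point of least norm lying on all the hyperplanes of $B$.

> **Theorem 1.** Let $u$ be a unit vector with $F(u)>0$. Put $x=u/F(u)$ and $a=|S(x)\setminus T(x)|$. Then $u$ is a peak if and only if
> $$x\in\operatorname{cone}\{z_i:i\in J\}\quad\text{for every }J\subseteq T(x)\text{ with }|J|=k-a.$$
> Every peak $f$ is a strict local maximum. Moreover, there is a set $B$ of at most $d$ samples, all projecting onto the median, such that
> $$f\ \propto\ -\Sigma^{-1}Q_BG^{-1}\mathbf 1,\qquad \operatorname{skew}(f)=\frac{3}{\sqrt{\mathbf 1^\top G^{-1}\mathbf 1}},$$
> where $Q_B$ has columns $q_i$, $i\in B$, and $G=Q_B^\top\Sigma^{-1}Q_B$.

*Proof.* The function $F$ is continuous and positively homogeneous. Hence $u$ is a (strict) local maximum on the sphere exactly when $x$ is a (strict) local minimum of the norm on $\{F\ge1\}$.

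Near $x$, the set $\{F\ge1\}$ is the union of the polyhedra $P_J$ over the sets $J$ in the statement, and each of them contains $x$. By convexity, $x$ is a local minimum on the union if and only if $x=x(J)$ for every $J$. Such a minimum is strict because $x(J)$ is unique. By the Karush–Kuhn–Tucker (KKT) conditions, $x=x(J)$ if and only if $x\in\operatorname{cone}\{z_i:i\in J\}$.

At a peak, Carathéodory's theorem puts $x$ in the cone of independent vectors $z_i$, $i\in B\subseteq T(x)$. Thus $x=x_B$. The formulas follow from $Z_B^\top Z_B=G$, $f\propto L^{-\top}x$ and $F(u)=1/|x|$. ∎

For $|B|=1$ this is the explicit direction of [1], with its sign fixed. The cases $2\le|B|\le d$ locate the peaks on the boundaries of the median regions. Those boundaries are continua when $d\ge3$, and the theorem of [1] does not say where on them to look.

### 3.2 The Number of Peaks

The vectors are in *general position* if:

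1. any $d$ of them are linearly independent;
2. the feet $x_B$, $|B|\le d$, have pairwise distinct norms;
3. for each $j<d$, their projections to the first $j$ coordinates satisfy conditions 1 and 2 in $\mathbb R^j$.

These conditions hold generically. They imply $T(x_B)=B$, since otherwise two different sets would have the same foot. In particular, no $d+1$ of the $z_i$ lie on a hyperplane.

**Lemma 2.** *In general position, every critical point $x$ is the foot of $T(x)$, and*

$$x(R)=x\iff T(x)\subseteq R\subseteq S(x).\tag{2}$$

*The map $u\mapsto u/F(u)$ is a bijection from the peaks to the critical points of depth $k$.*

*Proof.* Let $x=x(R)$. By KKT and Carathéodory, $x$ is a positive combination of independent vectors indexed by some $B\subseteq R\cap T(x)$. So $x=x_B=x(B)$ and $B=T(x)$. This gives one direction of (2). The other follows from $x\in P_R\subseteq P_{T(x)}$.

At a peak, $x=x(J)$ for the sets $J$ of Theorem 1. By (2), $J=T(x)$, so the depth is $k$. Conversely, a critical point of depth $k$ has $F(x)=1$, and the only set to check in Theorem 1 is $J=T(x)$. ∎

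We count with the sampling method of Clarkson [6] and Gärtner and Welzl [7]. Let $R\subseteq[n]$ omit each index independently with probability $\xi$. The probability of any event $\mathcal E$ is a polynomial in $\xi$. Define

$$\Lambda(\mathcal E)=\text{the coefficient of }\xi^{n-k}\text{ in the power series }\frac{\Pr(\mathcal E)}{(1-\xi)^d}.$$

Linear identities between indicators of events carry over to $\Lambda$. For a point $y$ with $|T(y)|\le d$, define its *weight*

$$\omega(y)=\Lambda\big(T(y)\subseteq R\subseteq S(y)\big)=[\xi^{\operatorname{dep}(y)-k}]\,(1-\xi)^{|T(y)|-d}.$$

The following is immediate from this formula.

**Property 1.** *Weights are nonnegative. The weight is $0$ at depth less than $k$ and $1$ at depth $k$. At depth greater than $k$ it is $0$ if $|T(y)|=d$.*

We also use Welzl's exact form of the Lovász lemma [8]. Take points in $\mathbb R^d$ with no $d+1$ on a hyperplane, and a generic directed line. Among the simplices spanned by $d$ of the points and crossed by the line, at most $\binom{j+d-1}{d-1}$ have exactly $j$ points on their forward side.

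> **Theorem 3.** Every dataset has at most $\binom{n-k+d-1}{d-1}+\binom{k-1}{d-1}=O(n^{d-1})$ peaks.

*Proof.* Peaks are strict, so they have disjoint neighborhoods that each still contain a peak after a small perturbation of the $z_i$. We may thus assume general position. By Lemma 2 and Property 1, the number of peaks is at most

$$\sum_{x\text{ critical}}\omega(x)=\Lambda(P_R\ne\emptyset).$$

The set $P_R$ is empty exactly when $0\in\operatorname{conv}\{z_i:i\in R\}$. Take a generic directed line through the origin and identify it with $\mathbb R$. It meets this convex hull in a segment $[a,b]$ or not at all. Treating the events $a>0$ and $b>0$ as false in the latter case, we have

$$\mathbb 1[P_R\neq\emptyset]=1-\mathbb 1[b>0]+\mathbb 1[a>0].$$

Let $c_j$ count the simplices with $d$ vertices that cross the positive half-line and have $j$ points on their forward side. Such a simplex contains $b$ and is a face of the hull exactly when $R$ contains its vertices and omits those $j$ points. The same holds for $a$, with the $n-d-j$ points on the other side. Hence

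$$\Pr(P_R\ne\emptyset)=1-(1-\xi)^d\sum_jc_j\xi^j+(1-\xi)^d\sum_jc_j\xi^{n-d-j}.$$

It follows that $\Lambda(P_R\neq\emptyset)=\binom{n-k+d-1}{d-1}-c_{n-k}+c_{k-d}$. Welzl's bound gives $c_{k-d}\le\binom{k-1}{d-1}$. ∎

## 4 Exact Mining Without the Level

In the dual space, the peaks of skew at least $3/\rho$ are those in the ball $\mathcal B=\{|x|\le\rho\}$. We count them from the boundary of this ball, which has one dimension less, and then search over $\rho$.

### 4.1 Counting from the Sphere

Assume general position. Let $W(\rho)$ be the total weight of the critical points in $\mathcal B$.

**Lemma 4.** *$W(\rho)$ can be computed in $O(n^{d-1}\log n)$ time.*

*Proof.* $W$ is a right-continuous step function. We may therefore increase $\rho$ by a symbolic infinitesimal, and so avoid any finite set of radii.

Let $E_j=\operatorname{span}(e_1,\dots,e_j)$ and $K_j=P_R\cap\mathcal B\cap E_j$. By (2), $W(\rho)=\Lambda(K_d\ne\emptyset)$. For $s=\pm1$, let $\mathcal E_{j,s}$ be the event that $K_j$ has a point with $sx_j\ge0$. Since $K_j$ is convex,

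$$\mathbb 1[K_j\neq\emptyset]=\mathbb 1[\mathcal E_{j,1}]+\mathbb 1[\mathcal E_{j,-1}]-\mathbb 1[K_{j-1}\ne\emptyset].$$

The set $K_0$ is nonempty only for $R=\emptyset$. This event has probability $\xi^n$, so its $\Lambda$-value is $0$. Therefore

$$W(\rho)=\sum_{j=1}^d\sum_{s=\pm1}(-1)^{d-j}\Lambda(\mathcal E_{j,s}).\tag{3}$$

Fix $j$ and $s$. When $\mathcal E_{j,s}$ holds, every maximizer of $sx_j$ on $K_j$ lies on the sphere $\partial\mathcal B$. Otherwise we could scale it up slightly, making all constraints slack without decreasing $sx_j$, and then improve it. The maximizers form a convex set, so there is only one. Call it $y(R)$, and let $Y_{j,s}$ be the set of all points arising in this way.

We claim that, for all but finitely many $\rho$, each $y\in Y_{j,s}$ satisfies

$$|T(y)|<j,\qquad y(R)=y\iff T(y)\subseteq R\subseteq S(y).\tag{4}$$

Let $y=y(R)$, and take a minimal $B\subseteq R$ with $y(B)=y$. By convexity, all constraints of $B$ are tight at $y$. If $|B|\ge j$, then $y$ is a vertex of the arrangement in $E_j$, which happens for only finitely many radii.

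If $|B|<j$, let $\Phi$ be the flat of $E_j$ on which $B$ is tight. The vectors of $B$ have independent projections to $E_{j-1}$, so $x_j$ is not constant on $\Phi$. The point $y$ maximizes $sx_j$ on $\Phi\cap\mathcal B$. It thus lies on the line through the least-norm point of $\Phi$ in the direction of the gradient of $x_j$ within $\Phi$. This line does not depend on $\rho$. By general position, that least-norm point is on no hyperplane outside $B$, so the line meets each such hyperplane at most once.

Hence $T(y)=B$ outside a finite set of radii. This proves the bound and the forward implication in (4). The reverse implication holds because $y=y(T(y))$ and $y$ is feasible for $R$.

By (4), $\Lambda(\mathcal E_{j,s})=\sum_{y\in Y_{j,s}}\omega(y)$. To list $Y_{j,s}$, compute $y(B)$ in constant time for each $|B|<j$. Keep it if it exists and all of $B$ is tight.

It remains to find the depths. For $|B|\le d-2$, scan all $n$ constraints. A point with $|B|=d-1$ lies on a circle cut from $\partial\mathcal B$ by $d-2$ hyperplanes. On each of these $O(n^{d-2})$ circles, sort the at most $2n$ crossings with the other hyperplanes, and walk around the circle updating the depth. Then evaluate (3). ∎

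### 4.2 Selecting a Peak

> **Theorem 5.** (a) For every dataset, in $O(n^{d-1}\log^3n)$ deterministic time one can find a direction of maximum skew, or report that no direction has positive skew.
>
> (b) In general position, after $O(n^{d-1+\frac1{d+1}+\delta})$ preprocessing, the peak of any given rank can be found in $O(n^{d-1}\log^3n)$ time. Problem 1 is thus solved in $O(n^{d-1+\frac1{d+1}+\delta}+\ell\,n^{d-1}\log^3n)$ time.

*Proof.* Assume general position first. The highest peak corresponds to the least-norm point of depth at least $k$. By Property 1, its norm is the least $\rho$ with $W(\rho)>0$.

For (b), let $N(\rho)$ be the number of critical points of depth $k$ in $\mathcal B$. By Property 1,

$$N(\rho)=W(\rho)-\sum\big\{\omega(x):x\in\mathcal B\text{ critical},\ |T(x)|<d,\ \operatorname{dep}(x)>k\big\}.$$

The sum involves only the $O(n^{d-1})$ feet with $|B|<d$. Such a foot is critical exactly when $(Z_B^\top Z_B)^{-1}\mathbf 1$ is positive.

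We compute the depths of these feet once, by halfspace range counting. For $n\le M\le n^d$, a set of $n$ points can be preprocessed in $O(M^{1+\delta})$ time so that a query takes $O(n^{1+\delta}/M^{1/d})$ time [9]. Taking $M=n^{d^2/(d+1)}$ and rescaling $\delta$ gives the stated preprocessing time. We sort the feet by norm and store prefix sums. Then $N(\rho)$ costs $O(n^{d-1}\log n)$ by Lemma 4. The peak of rank $r$, if it exists, has as its norm the least $\rho$ with $N(\rho)\ge r$.

In both cases we seek the radius $\rho^*$ at which a monotone test becomes true, and $\rho^*$ is the norm of a foot. One test at a symbolically infinite radius decides whether $\rho^*$ exists. We find it by Megiddo's parametric search [10].

Binary search among the norms of the feet with $|B|<d$ gives an interval $(\rho_1,\rho_2]\ni\rho^*$ with no such norm in its interior. For $\rho\in(\rho_1,\rho_2)$, the same circles and crossings occur in Lemma 4, and they move continuously.

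Order the crossings on each circle by their angle from a fixed ray through its center. Each crossing moves along a line of the arrangement. So a comparison of two crossings can tie or change at only three radii at most: where their lines meet each other or the ray.

Run sorting networks of depth $O(\log n)$ [11] on all circles simultaneously. In each round, collect the $O(n^{d-1})$ radii of its comparisons. Use binary search with the test to shrink $(\rho_1,\rho_2]$ until none of them is in its interior.

At the end, the crossings on each circle are strictly ordered throughout $(\rho_1,\rho_2)$. A vertex with norm in this interval would make two crossings coincide, so there is none. Hence $\rho^*=\rho_2$. The foot of this norm is either one with $|B|<d$, or is found as a pair of coinciding crossings by sorting once more at $\rho_2$. There are $O(\log^2n)$ tests, each of cost $O(n^{d-1}\log n)$.

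For (a) on an arbitrary dataset, perturb the $z_i$ symbolically [12]. Every geometric predicate above has bounded degree and involves boundedly many vectors, so this costs a constant factor. Since $F$ is continuous in the $z_i$, the limit of the optimal direction is optimal whenever the maximum is positive. Evaluating its skew tells us whether that is the case. ∎

### 4.3 A Barrier at the Exponent $d-1$

*Affine degeneracy testing* in dimension $d-1$ asks whether some $d$ of $N$ given integer points lie on a hyperplane. For $d\ge3$ and unrestricted coordinates, no algorithm with exponent below $d-1$ is known [13, 14].

> **Theorem 6.** Affine degeneracy testing in dimension $d-1$ reduces in $O(N)$ time to deciding whether a dataset of $2N+2d-1$ samples in $\mathbb R^d$ has a direction of positive skew.

*Proof.* Append a coordinate $1$ to each point, obtaining $a_1,\dots,a_N\in\mathbb Z^d$ with entries of absolute value at most $M$. We must decide whether some $d$ of them are linearly dependent, and we may assume that they span $\mathbb R^d$. Put

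$$A=d!\,M^d,\qquad v=(1,A+1,\dots,(A+1)^{d-1}),\qquad \gamma=\frac1{2A\|v\|_1}.$$

Let the vectors $-t_i$ be the $2N$ vectors $\gamma v\pm a_i$, the vector $-2N\gamma v$, and $2d-2$ zeros. The mean is $0$ and $k=N+d$. So $\operatorname{skew}(f)>0$ exactly when at least $N+d$ of these vectors have positive product with $f$.

If $v^\top f\le0$, at most $N+1$ do. If $v^\top f>0$, their number is $N$ plus the number of indices with $|a_i^\top f|<\gamma v^\top f$.

Suppose $d$ of the $a_i$ are dependent. Cramer's rule gives a nonzero integer vector $f$ orthogonal to them with $\|f\|_\infty\le A$. Then $v^\top f\ne0$, and one of $\pm f$ has positive skew.

Conversely, positive skew requires $d$ indices satisfying the inequality. If their vectors were independent, Cramer's rule would give $\|f\|_\infty<A\gamma\,v^\top f\le\|f\|_\infty/2$, which is impossible. ∎

The barrier also applies to every multiplicative approximation of the maximum skew. We therefore turn to additive error.

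## 5 Discretization with a Guarantee

By (1), $\sum_i|z_i|^2=dn$, so few samples are long. On a grid of spacing $1/m$, only $O(n/(\varepsilon m)^2)$ projections can vary by order $\varepsilon$ within a cell. We treat those samples exactly and round the others. The grid has $O(m)$ hyperplanes, and the two counts balance when $m^3=n/\varepsilon^2$.

### 5.1 The Algorithm

> **Theorem 7.** Let $0<\varepsilon<1$, and let $m$ be the least power of two with $m^3\ge n/\varepsilon^2$. For every dataset, a deterministic algorithm running in time
> $$O\big(n/\varepsilon^2+\varepsilon^{-1}m^{d-1}\log m\big)$$
> outputs $O(\varepsilon^{-1}m^{d-1})$ pairs $(g,s)$, each a direction with a score, such that:
>
> (a) every pair has $\operatorname{skew}(g)\ge s$;
>
> (b) for every direction $f$ there is a pair with $s>\operatorname{skew}(f)-\varepsilon$ and a path from $f$ to $g$ on which the skew is at least $s$. The projections of the data on $f$ and $g$ have correlation at least $1-d/(2m^2)$.

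*Proof.* Put $\eta=\varepsilon/6$. Subdivide $[-1,1]^d$ dyadically into closed cubes down to side $1/m$, keeping only the cubes that meet the unit sphere. This tree has $O(m^{d-1})$ nodes.

Call $i$ *heavy* if $|z_i|\sqrt d/m>\eta$, and *light* otherwise. There are at most $d^2n/(\eta m)^2=O(m)$ heavy indices.

For a unit vector $u$, at least half of the numbers $z_i^\top u$ have absolute value at least $|F(u)|$. By (1), $|F(u)|\le\sqrt2$. We run the following steps for each of the $O(1/\varepsilon)$ thresholds $\alpha\in\eta\mathbb Z\cap[-2,2]$.

1. For each light $i$, descend the tree. Stop at a cube $C$ if the hyperplane $z_i^\top u=\alpha$ misses $C$, or if $|z_i|\operatorname{diam}(C)\le\eta$. At a stopping cube, increment its counter if it contains a point with $z_i^\top u\ge\alpha$.
2. For each leaf $C$, let $a_C$ be the sum of the counters of $C$ and its ancestors.
3. Let $\mathcal H$ consist of the $O(m)$ grid hyperplanes and the hyperplanes $z_i^\top u=\alpha$ for heavy $i$. A *section* is a nonempty intersection of the unit sphere with at most $d-1$ members of $\mathcal H$ having independent normals. Take as *test points* one point of each infinite section and all points, at most two, of each finite section.
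4. For each test point $v$, count the heavy $i$ with $z_i^\top v\ge\alpha$. If this count plus $a_C$ is at least $k$ for some leaf $C\ni v$, output the direction corresponding to $v$ with score $3(\alpha-\eta)$.

*Correctness.* Each light index stops exactly once on every path from the root to a leaf. If $z_i^\top u\ge\alpha$ at some point of its stopping cube, it is counted. If it is counted, then $z_i^\top u\ge\alpha-\eta$ throughout that cube. Hence for every leaf $C$ and every $u\in C$,

$$\#\{i\text{ light}:z_i^\top u\ge\alpha\}\ \le\ a_C\ \le\ \#\{i\text{ light}:z_i^\top u\ge\alpha-\eta\}.\tag{5}$$

The right inequality proves (a).

For (b), let $u$ correspond to $f$, and take $\alpha=\eta\lfloor F(u)/\eta\rfloor$. Choose a leaf $C\ni u$, and let $H$ be the set of heavy $i$ with $z_i^\top u\ge\alpha$. By (5), $|H|+a_C\ge k$. Let $D$ be the component containing $u$ of

$$\{v\in C:\ |v|=1,\ z_i^\top v\ge\alpha\text{ for all }i\in H\}.$$

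The set $D$ is closed, and it is path-connected because it is semialgebraic. By (5), $3F\ge3(\alpha-\eta)>3F(u)-\varepsilon$ on $D$. Every test point in $D$ is output in step 4.

To see that $D$ contains a test point, choose a section $\Gamma$ that meets $D$ and is defined by as many hyperplanes as possible. If $\Gamma$ is finite or contained in $D$, we are done. Otherwise $\Gamma$ is a connected sphere defined by at most $d-2$ hyperplanes, and $D\cap\Gamma$ has a boundary point relative to $\Gamma$. That point lies on a member of $\mathcal H$ that does not contain $\Gamma$. Adding this hyperplane contradicts the choice of $\Gamma$.

Finally, by (1) the correlation of the projections on $u$ and $v$ is $u^\top v=1-|u-v|^2/2$. Within a leaf, $|u-v|^2\le d/m^2$.

*Complexity Analysis.* Fix $\alpha$. There are $O(m^{d-1})$ test points. Their heavy counts are found as in Lemma 4: by a scan for sections defined by at most $d-2$ hyperplanes, and by sorting along $O(m^{d-2})$ circles for the rest. The leaves containing a point are found in $O(\log m)$ time. Steps 2–4 therefore take $O(m^{d-1}\log m)$ time.

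In step 1, index $i$ descends past a cube of side $r$ only if $r>\eta/(\sqrt d\,|z_i|)$ and the cube meets both the sphere and the hyperplane of $i$. Such cubes lie in the intersection of a spherical shell and a slab, both of width $O(r)$.

For $d\ge3$, every hyperplane section of the shell has $(d-1)$-volume $O(r)$. The intersection then has volume $O(r^2)$ and contains $O(r^{2-d})$ cubes. For $d=2$, only $O(1/r)$ cubes meet the circle at all. Summing over dyadic $r$, index $i$ costs

$$O\Big(1+(|z_i|/\varepsilon)^{\max(1,\,d-2)}\Big).$$

For $d\le3$ the total is $O(n/\varepsilon)$ by Cauchy–Schwarz. For $d\ge4$, light indices have $|z_i|/\varepsilon=O(m)$, so the total is

$$O\Big(n+m^{d-4}\sum_i|z_i|^2/\varepsilon^2\Big)=O(m^{d-1}).$$

Multiplying by the number of thresholds gives the stated bounds. ∎

**Corollary 8.** *The pair of highest score has skew within $\varepsilon$ of the maximum. Every dataset has $O\big(\varepsilon^{-1}(n/\varepsilon^2)^{(d-1)/3}\big)$ peaks that are $\varepsilon$-prominent, and each is represented by its own pair.*

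*Proof.* The first claim follows from (a) and (b). Suppose two distinct $\varepsilon$-prominent peaks $f,f'$ with $\operatorname{skew}(f)\le\operatorname{skew}(f')$ receive the same pair $(g,s)$ in (b). Joining their paths gives a path from $f$ to $f'$ with skew at least $s>\operatorname{skew}(f)-\varepsilon$. This contradicts the prominence of $f$. ∎

### 5.2 A Matching Lower Bound

> **Theorem 9.** Let $n\ge(8d)^3$ and $1/n\le\varepsilon\le1/\sqrt d$. Some dataset of $n$ samples has at least $h^{d-1}$ peaks that are $\varepsilon$-prominent, where $h=\lfloor(n/\varepsilon^2)^{1/3}/(8d)\rfloor$.

*Proof.* Put $\gamma=\varepsilon\sqrt d\le1$. The assumptions give $h\ge1$, $h^3\gamma^2\le n$ and $(d-1)(h+1)\le n/4$. Let the vectors $w_i=-t_i$ be:

- the two vectors $\gamma\big(e_d\pm2(he_a-je_d)\big)$, for each $a\in[d-1]$ and $j\in[h]$;
- $b=k-(d-1)(h+1)$ copies of $e_d$;
- $b'=n-2(d-1)h-b$ copies of $-\beta e_d$, where $\beta=(b+2(d-1)h\gamma)/b'$.

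We have $b'\ge b\ge n/4$, so $0<\beta\le3$. The vectors span $\mathbb R^d$ and sum to zero. The numerator of $\operatorname{skew}(f)$ is therefore three times the $k$-th largest $w_i^\top f$.

For $J\in[h]^{d-1}$ consider the pairwise disjoint open cones

$$O_J=\{f:\ |hf_a-J_af_d|<f_d/2\text{ for all }a\in[d-1]\}.$$

On $O_J$, both vectors of each pair $(a,J_a)$ have positive product with $f$. So do one fixed vector of every other pair and all copies of $e_d$. The remaining products are negative. The positive vectors thus form a fixed set $R_J$ of size $(d-1)(h+1)+b=k$, and $O_J$ is exactly the set on which all of them are positive.

On $O_J$ the $k$-th largest product is $\min_{i\in R_J}w_i^\top f$. Hence the skew vanishes on the boundary of $O_J$, and it has a unique maximizing direction inside, the one corresponding to $x(R_J)$.

At $f=(J_1/h,\dots,J_{d-1}/h,1)$ the minimum equals $\gamma$. The paired vectors have $|w_i^\top f|\le2h\gamma$, and the others have $|w_i^\top f|\le3$. So

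$$f^\top\Sigma f\le9+8(d-1)h^3\gamma^2/n\le9d,\qquad \operatorname{skew}(f)\ge\gamma/\sqrt d=\varepsilon.$$

A path from the maximizer in $O_J$ to another direction that is at least as good must leave $O_J$, and so passes through skew $0$. Each of the $h^{d-1}$ maximizers is therefore $\varepsilon$-prominent. ∎

Taking $\varepsilon=1/n$ shows that Theorem 3 is tight up to a constant factor. For fixed $\varepsilon\le1/\sqrt d$, the worst-case number of $\varepsilon$-prominent peaks is $\Theta(n^{(d-1)/3})$. By the proof of Corollary 8, any list with property (b) needs that many pairs. Theorem 7 thus has optimal output size, and optimal running time up to one logarithm.

## 6 Related Work

The problem, the dual view and the one-sample formula are due to Dehghankar and Asudeh [1]. They also report that their error bound for a uniform grid of directions depends on the dataset. Theorem 7 avoids this dependence by whitening and by treating the long vectors exactly. The best level bounds we know are those of Gu [2] in the plane, of Cao, Qi and Wang [3] in three dimensions, and of [4] for $d\ge4$.

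The closest algorithmic work concerns local extrema of a *linear* function on a level. Clarkson [6] bounded their number. Roos and Widmayer [15] found the best one in the plane by testing along a line. Theorem 5(a) follows this pattern of deciding in one dimension less, for which Chan's randomized technique [16] is another tool. Katoh and Tokuyama [17] counted and selected planar peaks, and asked for a counting method in higher dimensions; see also Chan [18]. Lemma 4 is such a method for our objective. Here the objective is a norm, optima lie on faces of every dimension, and subsystems can be infeasible. The weights handle the varying dimension. Infeasibility is handled with Welzl's entering and leaving facets [8].

Prominence is essentially zero-dimensional persistence [19]. Stopping a quadtree search at the error scale is standard in approximate range searching [20]. Thin strips are a classical device in geometric reductions [21], and Munteanu, Omlor and Phillips [13] reduce affine degeneracy to a related halfspace problem.

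## 7 Discussion

Theorem 5(b) assumes general position and gives no improvement for $d=2$. Its preprocessing exponent exceeds $d-1$ by about $1/(d+1)$, solely because of the feet with $|B|=d-1$. Each peak rejected by the loss test costs one more selection.

Theorem 7 controls the skew and the correlation of each returned direction. It does not control the loss on the tail, which must be tested on that direction. Its list may also contain directions far from any prominent peak.

The bounds of Corollary 8 and Theorem 9 agree in $n$ and differ by a factor $1/\varepsilon$. Theorem 9 concerns representing all prominent peaks, so approximating only the highest one might be faster. Our results are theoretical, and we have not run experiments.

## 8 Conclusion

High-skew projections can be mined without constructing the median level. In the worst case the skew has $\Theta(n^{d-1})$ peaks, and the highest can be found within a polylogarithmic factor of that bound. Only $\Theta(n^{(d-1)/3})$ peaks can have a fixed prominence. All of these can be approximated in nearly optimal time, which is nearly linear for up to four features.

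## References

[1] M. Dehghankar, A. Asudeh. Mining the Minoria: unknown, under-represented, and under-performing minority groups. *PVLDB* 18(5), 2025. arXiv:2411.04761.

[2] Gu. Almost-linear upper bounds for halving lines and planar k-sets. Preprint, 2026, as cited in [3].

[3] Y. Cao, H. Qi, H. Wang. An $O(nk^{3/2-\varepsilon})$ bound for k-sets in three dimensions. arXiv:2612.48367.

[4] The sharp exponent in the second selection lemma. arXiv:2612.38618, Corollary 1.3.

[5] G. Tóth. Point sets with many k-sets. *Discrete Comput. Geom.* 26, 2001.

[6] K. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.* 10, 1993.

[7] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.

[8] E. Welzl. Entering and leaving j-facets. *Discrete Comput. Geom.* 25, 2001.

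[9] J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.* 10, 1993.

[10] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30, 1983.

[11] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

[12] C. Yap. Symbolic treatment of geometric degeneracies. *J. Symbolic Comput.* 10, 1990.

[13] A. Munteanu, S. Omlor, J. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061.

[14] S. Dutta, A. Polak, J. Schmidt. Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694.

[15] T. Roos, P. Widmayer. k-violation linear programming. *Inform. Process. Lett.* 52, 1994.

[16] T. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.* 22, 1999.

[17] N. Katoh, T. Tokuyama. Notes on computing peaks in k-levels and parametric spanning trees. *SoCG*, 2001. arXiv:cs/0103024.

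[18] T. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.* 34, 2005.

[19] H. Edelsbrunner, D. Letscher, A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.* 28, 2002.

[20] S. Arya, D. Mount. Approximate range searching. *Comput. Geom.* 17, 2000.

[21] A. Gajentaan, M. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* 5, 1995.
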